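# Two-Tier Budgeted Allocations: Beyond the Configuration LP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline budgeted allocation with two tiers of keywords. Each bidder bids one amount of its own choosing on all the *premium* keywords it wants. Its bids on the *ordinary* keywords are arbitrary, but at most an $\epsilon$ fraction of its budget. This class combines the two special cases of Srinivasan, and it contains the worst known instances for both the natural LP and the configuration LP. For this class we show that the integrality gap of the configuration LP tends to exactly $(\sqrt2+1)/2\sim1.207$ as $\epsilon\to0$. We also give a polynomial-time algorithm that beats this gap for all $\epsilon\le1/5$, with ratio tending to $8/7\sim1.143$. The algorithm is a local search over several matroid bases that repel one another. It maximizes any submodular function over the bases of a matroid to within an additive $1/8+\delta$ times the total range of the marginal values. The constant $1/8$ is optimal in the value-oracle model.

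## 1 Introduction

Budgeted allocation is the basic revenue problem of sponsored search. Srinivasan [13] and Chakrabarty & Goel [6] determined how well its natural LP relaxation can be rounded, and later work has turned to the stronger configuration LP. Two questions remain: what is the integrality gap of that LP, and can an efficient algorithm do better than this gap? We address both for a class of instances on which the known lower bounds for the two LPs are attained.

We have a set $U$ of bidders and a set $V$ of keywords. Bidder $i$ has a budget $B_i>0$ and bids $b_{i,j}\in[0,B_i]$. On receiving a set $C$ of keywords, it pays $\min\{B_i,\sum_{j\in C}b_{i,j}\}$. We must hand out disjoint sets so as to maximize the total payment, whose optimal value we call OPT.

For $\epsilon\in(0,1]$, an instance is **$\epsilon$-two-tier** if it comes with a partition of $V$ into premium and ordinary keywords, and numbers $L_i\in(0,B_i]$, such that

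- $b_{i,j}\in\{0,L_i\}$ for every premium keyword $j$, and
- $b_{i,j}\le\epsilon B_i$ for every ordinary keyword $j$.

The budgets and the $L_i$ may vary arbitrarily between bidders. We write approximation ratios and integrality gaps as numbers that are at least $1$.

**Known results.** For the general problem, Andelman & Mansour [1] obtained the ratio $e/(e-1)$, and Azar, Birnbaum, Karlin, Mathieu & Thach Nguyen [2] obtained $3/2$. The ratio $4/3$ of [6, 13] equals the integrality gap of the natural LP. Kalaitzis [10] reached $4/3-c$, for a small constant $c>0$, by rounding the configuration LP. He built on Kalaitzis, Mądry, Newman, Poláček & Svensson [11], who also showed that the gap of this LP is at least $(\sqrt2+1)/2$. Ratios below $16/15$ are NP-hard [6], and Viswanathan [15] has raised this bound slightly under the Unique Games Conjecture.

Srinivasan [13] treats each of our tiers in isolation. His rounding has ratio $4/(4-\epsilon)$ if all keywords are ordinary, and $(\sqrt2+1)/2$ if all are premium. When both tiers are present, the difficulty returns, however small $\epsilon$ is:

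- The natural LP has gap $4/3$. Take two unit-budget bidders who share one premium keyword of value $1$, and who each have private ordinary keywords of total value $1/2$.
- The gap instances of [11] for the configuration LP are two-tier.
- So are the instances in the $16/15$-hardness proof of [6].

**Our results.** In Section 2 we give, for $\epsilon$-two-tier instances and any $\delta>0$, an algorithm with expected revenue at least $(7/8-\delta)(1-\epsilon/4)\,\mathrm{OPT}$. For $\epsilon\le1/5$ and small $\delta$, no guarantee proved against the value of the configuration LP can match this. Section 3 contains three further results.

(a) On $\epsilon$-two-tier instances, the gap of the configuration LP lies between $(\sqrt2+1)/2$ and $4/(4-\epsilon)$ times this number. Thus the example of [11] is extremal in this class as $\epsilon\to0$.

(b) Our search applies to any submodular function over the bases of a matroid, with an additive error that is optimal in the value-oracle model.

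(c) The guarantee improves when premium bids exhaust the budget. It also degrades gracefully when a keyword may carry both premium bids and much smaller ordinary ones.

We do not improve the ratio for unrestricted instances.

Matching the large keywords first, and leaving the small ones to the remaining budgets, is an idea of [10, 11]. Our starting inequality for local optima is from Lee, Mirrokni, Nagarajan & Sviridenko [12]. Modified potentials for submodular local search appear in Filmus & Ward [8] and Buchbinder & Feldman [4]. Weighting a linear term separately appears in Sviridenko, Vondrák & Ward [14]. What we add is a quadratic repulsion between several solutions. A single local optimum loses value in proportion to its distance from the optimal solution. Under repulsion, the loss depends only on the distances among our own solutions.

## 2 The algorithm and analysis

We first reduce the problem to the choice of a base in a matroid, and then describe the search.

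**Notation.** For a vector $w$ and a set $S$, let $w(S)=\sum_{a\in S}w_a$. For a set function $f$, let $f(a\mid S)=f(S+a)-f(S)$. We write $t^+$ for $\max\{t,0\}$.

### 2.1 Accounts

Let $k_i$ be the smaller of $\lceil B_i/L_i\rceil$ and the number of premium keywords on which $i$ has a positive bid. We divide the budget of $i$ into *accounts*. There are $k_i$ *regular* accounts, the $k$-th of size $\min\{L_i,\,B_i-(k-1)L_i\}$. One *spare* account holds the rest of the budget, possibly zero. Let $A$ be the set of all accounts, let $n=|A|$, and let $c_a$ be the size of account $a$. If $a$ belongs to $i$, we put $b_{a,j}=b_{i,j}$.

Call $T\subseteq A$ *coverable* if it consists of regular accounts that can be matched to distinct premium keywords on which they have positive bids. The coverable sets form a transversal matroid.

For $S\subseteq A$, let $f(S)$ be the revenue that the accounts of $S$ can draw fractionally from the ordinary keywords. That is, with $j$ ranging over ordinary keywords,

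$$f(S)=\max\Big\{\sum_{a\in S}\sum_j b_{a,j}y_{a,j}\ :\ \sum_jb_{a,j}y_{a,j}\le c_a\ \ \forall a\in S,\quad \sum_{a\in S}y_{a,j}\le1\ \ \forall j,\quad y\ge0\Big\}.$$

Finally, let $g(T)=c(T)+f(A\setminus T)$.

The next lemma is a known type of fact about generalized flows; see Fleischer [9]. We include a proof.

**Lemma 1.** *The function $f$ is nondecreasing and submodular.*

*Proof.* Monotonicity is clear. By LP duality,

$$f(S)=\min_{\beta\in[0,1]^A}\ \sum_{a\in S}c_a(1-\beta_a)+\sum_j\max_{a\in A}b_{a,j}\beta_a .$$

Let $\beta,\beta'$ be optimal for $S,S'$. Use their coordinatewise maximum for $S\cup S'$, and their coordinatewise minimum for $S\cap S'$. An account in $S\cap S'$ contributes the same total as before. An account in only one of $S,S'$ contributes no more than before. If keyword $j$ contributed $p$ and $p'$, it now contributes $\max\{p,p'\}$ and at most $\min\{p,p'\}$. Hence $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. ∎

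**From accounts to allocations.** We use the following result [13, Sections 2 and 3.1]. Suppose all bids satisfy $b_{i,j}\le\epsilon B_i$. Then any fractional allocation $y$ can be rounded in randomized polynomial time to an allocation of expected revenue at least

$$(1-\epsilon/4)\sum_i\min\Big\{B_i,\sum_jb_{i,j}y_{i,j}\Big\}.$$

The rounding leaves integral variables untouched.

**Lemma 2.** *Given a coverable set $T$, we can find in polynomial time an allocation of expected revenue at least $(1-\epsilon/4)\,g(T)$.*

*Proof.* Give the premium keywords matched to $T$ to the owners of those accounts. Assign the ordinary keywords fractionally as in the optimum for $f(A\setminus T)$. A regular account of $i$ has size at most $L_i$, and the sizes of the accounts of $i$ add up to $B_i$. So this fractional allocation has value at least $g(T)$.

Now regard each assigned premium keyword as a collection of private keywords of its recipient $i$, each of value at most $\epsilon B_i$, and apply the rounding above. These pieces are integrally assigned, so they stay with $i$ and need not be constructed. ∎

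**From allocations to accounts.** Suppose bidder $i$ receives a set $C$ containing $t$ premium keywords on which it has a positive bid. *Mark* its first $\min\{t,k_i\}$ regular accounts, and pair them with distinct keywords among these $t$. The marked accounts have total size $\min\{B_i,tL_i\}$.

Next, pour the ordinary keywords of $C$ fractionally into the unmarked accounts of $i$, until the keywords run out or the accounts are full. Let $z_{a,j}$ be the fraction of $j$ placed in $a$. Then $\sum_az_{a,j}\le1$ and $\sum_jb_{a,j}z_{a,j}\le c_a$. Also, summing over the accounts of $i$,

$$\sum_{a\text{ marked}}c_a+\sum_{a\text{ unmarked}}\ \sum_jb_{a,j}z_{a,j}=\min\Big\{B_i,\sum_{j\in C}b_{i,j}\Big\}.\tag{1}$$

We call this the *splitting* of $C$.

### 2.2 The search

We describe the search in general terms, since it is used again in Section 3.2. Its input consists of:

- a submodular function $f$ and a matroid on a set $A$ of $n$ elements;
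- vectors $\ell\in\mathbb R^A$ and $d\in\mathbb R_{\ge0}^A$;
- a positive integer $K$;
- a number $M>0$ with $M\ge d(A)$ and $M\ge\max f-\min f$.

We maintain $K$ bases $S_1,\dots,S_K$. Let $N_a$ be the number of them that contain $a$, and define

$$\Phi=\sum_{s=1}^K\big(f(S_s)+\ell(S_s)\big)-\frac1{2K}\sum_{a\in A}d_aN_a^2 .$$

**(S1)** Initialize every $S_s$ to a base of maximum $\ell$-weight.

**(S2)** While some $S_s$ can be replaced by a base $S_s-a+a'$ so that $\Phi$ grows by more than $M/(2nK)$, make such a replacement.

For budgeted allocation, we use the function $f$ of Section 2.1 and the dual of the transversal matroid. Thus the bases are the complements of the maximal coverable sets. We set $\ell_a=-c_a$ and $d_a=c_a$ for regular accounts, and $\ell_a=d_a=0$ for spare ones. We take $M=f(A)+d(A)$ and $K=\lceil(n+2)/\delta\rceil$. (If $M=0$, all bids are zero.) When the search stops, we choose the $s$ that maximizes $g(A\setminus S_s)$, and apply Lemma 2 to $A\setminus S_s$.

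### 2.3 Analysis

Over the whole search, the $f$-terms of $\Phi$ grow by at most $KM$ in total. The $\ell$-terms never exceed their initial values. The last term starts at no less than $-KM/2$ and is never positive. So there are at most $3nK^2$ replacements, and each is found by trying at most $Kn^2$ exchanges.

From now on, $S_1,\dots,S_K$ are the final bases and $S$ is one of them chosen uniformly at random. Let $x_a=N_a/K=\Pr[a\in S]$.

**Lemma 3.** *Let $w_a=\ell_a-d_ax_a$. For every base $O$, with indicator vector $o$,*

$$2\,\mathbf E[f(S)]\ \ge\ \mathbf E\big[f(S\cup O)+f(S\cap O)\big]+\sum_aw_a(o_a-x_a)-\frac MK .\tag{2}$$

*Proof.* Fix an outcome of $S$. By Brualdi's exchange theorem [3], there is a bijection $a\mapsto a'$ from $S\setminus O$ to $O\setminus S$ such that every $S-a+a'$ is a base. Such an exchange lowers $N_a$ by one and raises $N_{a'}$ by one. Since the search has stopped, the resulting change in $\Phi$ satisfies

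$$f(S-a+a')-f(S)+w_{a'}-w_a-\frac{d_a+d_{a'}}{2K}\ \le\ \frac M{2nK}.\tag{3}$$

Submodularity gives $f(S-a+a')-f(S)\ge f(a'\mid S)-f(a\mid S-a)$. It also gives

$$\sum_{a'\in O\setminus S}f(a'\mid S)\ge f(S\cup O)-f(S),\qquad \sum_{a\in S\setminus O}f(a\mid S-a)\le f(S)-f(S\cap O).$$

Summing (3) over the at most $n$ disjoint pairs therefore yields

$$f(S\cup O)+f(S\cap O)-2f(S)+w(O)-w(S)\ \le\ \frac{d(A)}{2K}+\frac M{2K}\ \le\ \frac MK .$$

Taking expectations proves (2). ∎

We now choose the base $O$. Split every set of an optimal allocation. The marked accounts form a coverable set; extend it to a maximal one, and let $O$ be the complement. Put $v_a=c_a$ for $a\notin O$, and $v_a=\sum_jb_{a,j}z_{a,j}\le c_a$ for $a\in O$.

The extension only raises the amounts credited to the added accounts, so (1) gives $v(A)\ge\mathrm{OPT}$. For every $X\subseteq O$, the restriction of $z$ to $X$ shows that $f(X)\ge v(X)$. Since $f$ is nondecreasing,

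$$\mathbf E\big[f(S\cup O)+f(S\cap O)\big]\ \ge\ \sum_{a\in O}(1+x_a)v_a .$$

For a regular account, $w_a=-c_a(1+x_a)$. A spare account lies in every base, so $o_a-x_a=0$ and we may use the same formula for it in (2). Thus,

$$\mathbf E[f(S)]\ \ge\ \frac12\sum_{a\in O}\big((1+x_a)v_a-(1-x_a^2)c_a\big)+\frac12\sum_{a\notin O}x_a(1+x_a)c_a-\frac M{2K}.\tag{4}$$

To bound $\mathbf E[g(A\setminus S)]$, we add $\mathbf E[c(A\setminus S)]=\sum_a(1-x_a)c_a$ to (4) and collect the terms of each account. Write $x=x_a$.

**Case I: $a\notin O$.** Here $c_a=v_a$, and the account contributes

$$v_a\Big(1-x+\frac{x(1+x)}2\Big)=v_a\Big(1-\frac{x(1-x)}2\Big).$$

**Case II: $a\in O$.** Here $c_a\ge v_a$, and the account contributes

$$\frac{(1-x)^2}2\,c_a+\frac{1+x}2\,v_a\ \ge\ v_a\Big(1-\frac{x(1-x)}2\Big).$$

In both cases the contribution is at least $\frac78v_a$.

It remains to bound the error term. Lemma 2 with $T=\emptyset$ gives $f(A)\le\frac43\mathrm{OPT}$. A regular account of bidder $i$ has size at most $L_i$, and $L_i\le\mathrm{OPT}$ because $i$ bids $L_i$ on some keyword. Hence $M\le(n+2)\,\mathrm{OPT}$, and $M/(2K)\le\delta\,\mathrm{OPT}$. So some $s$ has $g(A\setminus S_s)\ge(7/8-\delta)\,\mathrm{OPT}$. Together with Lemma 2, this proves our main result.

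**Theorem 1.** *There is a randomized algorithm that, given an $\epsilon$-two-tier instance and $\delta>0$, runs in time polynomial in the input size and $1/\delta$, and returns an allocation of expected revenue at least*

$$\Big(\frac78-\delta\Big)\Big(1-\frac\epsilon4\Big)\,\mathrm{OPT}.$$

For $\epsilon\le1/5$ we have $\frac78(1-\epsilon/4)>0.831$, whereas the reciprocal of $(\sqrt2+1)/2$ is below $0.829$.

## 3 Extensions

### 3.1 The integrality gap of the configuration LP

A solution of the configuration LP specifies a random set $C_i$ for each bidder $i$, subject to $\sum_i\Pr[j\in C_i]\le1$ for every keyword $j$. Its value is the sum of the expected payments.

The lower-bound instances of [11] are indexed by integers $p<q$. There are $q$ unit-budget bidders, who all bid $1$ on the same $p$ keywords. Each of them also shares $q$ keywords of value $1/q$ with a partner of its own, whose budget is $p/q$. The LP value is $p+q$ and the optimum is $q+p^2/q$. These instances are $(1/p)$-two-tier. Their gap tends to $(\sqrt2+1)/2$ as $p\to\infty$ with $p/q\to\sqrt2-1$.

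For the upper bound, let $\kappa=3-2\sqrt2\sim0.1716$. For all real $t$,

$$\kappa(1+t)-t(1-t)=\big(t-(\sqrt2-1)\big)^2\ge0.\tag{5}$$

This is also the inequality behind the constant $(\sqrt2+1)/2$ in [13, Section 3.2]. We use it to bound the contention for one keyword.

**Lemma 4.** *Let $X_1,\dots,X_k$ be independent $\{0,1\}$-valued variables with means $q_1,\dots,q_k$. Let $r_1,\dots,r_k\in[0,1]$ satisfy $\sum_ar_aq_a\le1$. Put $D=\sum_ar_aX_a$ and $R=\sum_ar_a$. Then $\mathbf E[(D-1)^+]\le\kappa R$.*

*Proof.* Discard terms with $r_a=0$. If $r_a+r_{a'}\le1$ for some $a\ne a'$, replace $r_aX_a+r_{a'}X_{a'}$ by a variable with the same mean and with values in $\{0,\,r_a+r_{a'}\}$, independent of the others. This preserves $R$ and $\mu=\mathbf E[D]$. By convexity, it does not decrease $\mathbf E[(D-1)^+]$. So we may assume that $r_a+r_{a'}>1$ for all $a\ne a'$. The claim is trivial if $k\le1$.

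**Case I: $k=2$.** Write $R=1+s$, and let $q_1\le q_2$. Since

$$r_1q_1+r_2q_2-(q_1+sq_2)=(1-r_1)(q_2-q_1)\ge0,$$

we have $q_1\le1-t$, where $t=sq_2\le s$. By (5),

$$\mathbf E[(D-1)^+]=sq_1q_2\le t(1-t)\le\kappa(1+t)\le\kappa R.$$

**Case II: $k\ge3$.** Here $R>k/2$. We have $(D-1)^+\le D-1+\prod_a(1-r_aX_a)$. By independence and the AM–GM inequality,

$$\mathbf E[(D-1)^+]\le\mu-1+(1-\mu/k)^k\le(1-1/k)^k,$$

since the middle expression is nondecreasing for $\mu\in[0,1]$. This settles three subcases:

- $k\ge5$, because $1/e<5\kappa/2$;
- $k=4$, because $81/256<2\kappa$;
- $k=3$ with $R\ge7/4$, because $8/27<7\kappa/4$.

Finally, let $k=3$ and $R<7/4$. Each $r_a$ is less than $R-1$, so

$$\mathrm{Var}[D]\le\tfrac14\sum_ar_a^2\le\tfrac14R(R-1)\le\tfrac3{28}R^2 .$$

Hence $\mathbf E[(D-1)^+]\le\mathbf E[(D-\mu)^+]=\frac12\mathbf E|D-\mu|\le\frac12\sqrt{3/28}\,R<\kappa R$. ∎

Now fix a solution of the configuration LP, of value $Z$, and split each $C_i$ as in Section 2.1. Let $q_a$ be the probability that account $a$ is unmarked. Let $r_{a,j}\in[0,1]$ be the expectation of $z_{a,j}$ conditional on this event, with $r_{a,j}=0$ if $q_a=0$. Put $u_a=\sum_jb_{a,j}r_{a,j}$, so that $u_a\le c_a$.

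Feasibility gives $\sum_aq_ar_{a,j}\le1$ for every ordinary $j$. By (1),

$$Z=\sum_a\big((1-q_a)c_a+q_au_a\big)\ \ge\ u(A).\tag{6}$$

Let $S$ now contain each account $a$ independently with probability $q_a$. Distribute each ordinary keyword $j$ among the accounts of $S$ in decreasing order of $b_{a,j}$, giving account $a$ up to a fraction $r_{a,j}$. The load of $a$ is at most $u_a\le c_a$, so this assignment is feasible. Therefore

$$f(S)\ \ge\ \sum_j\int_0^\infty\min\Big\{1,\sum_{a\in S:\ b_{a,j}>t}r_{a,j}\Big\}\,dt .$$

Since $\min\{1,D\}=D-(D-1)^+$, Lemma 4 shows that the integrand has expectation at least $\sum_{a:\,b_{a,j}>t}(q_a-\kappa)r_{a,j}$. Thus $\mathbf E[f(S)]\ge\sum_a(q_a-\kappa)u_a$, and (6) gives

$$\mathbf E[g(A\setminus S)]\ \ge\ Z-\kappa\,u(A)\ \ge\ (1-\kappa)Z.$$

The set $A\setminus S$ need not be coverable. However, the probabilities with which accounts are paired with premium keywords form a fractional bipartite matching. So the vector $(1-q_a)_{a\in A}$ lies in the polytope of the transversal matroid.

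Pipage rounding [5, 16] gives the following, for any submodular function and any point of a matroid polytope. Some independent set has value at least the expected value of a set sampled independently with those marginals. (Monotonicity is not needed.) By Lemma 1, $g$ is submodular. Hence some coverable $T$ has $g(T)\ge(1-\kappa)Z$. Lemma 2 and the identity $1/(1-\kappa)=(\sqrt2+1)/2$ complete the argument.

**Theorem 2.** *For every $\epsilon\in(0,1]$, the supremum of the integrality gap of the configuration LP over $\epsilon$-two-tier instances lies between*

$$\frac{\sqrt2+1}2\qquad\text{and}\qquad\frac{\sqrt2+1}2\cdot\frac4{4-\epsilon}.$$

### 3.2 The case of a general submodular function

Let $F$ be any submodular function on $A$, not necessarily monotone or nonnegative. Define

$$m_a=F(a\mid A-a),\qquad \Delta_a=F(a\mid\emptyset)-m_a .$$

Thus $\Delta_a$ is the length of the range of the marginal values of $a$. The method of [14] finds a base whose value is essentially within $\Delta(O)/e$ of that of an optimal base $O$. Running it on the complementary problem as well gives an error of essentially $\Delta(A)/(2e)$. We show that the right constant is $1/8$.

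Let $f(X)=F(X)-F(\emptyset)-m(X)$. The marginal values of $a$ under $f$ lie in $[0,\Delta_a]$. Run the search of Section 2.2 with $\ell=2m+\Delta$, $d=\Delta$ and $M=\Delta(A)$. (If $M=0$, then $F$ is modular and (S1) is already optimal.)

Let $S$ and $x$ be as in Lemma 3. We have $f(S\cup O)\ge f(O)$ and $f(S\cap O)\ge f(O)-\Delta(O\setminus S)$. Also, $w_a=2m_a+\Delta_a(1-x_a)$. So (2) gives

$$2\,\mathbf E[f(S)]\ \ge\ 2f(O)+2\sum_am_a(o_a-x_a)-\sum_a\Delta_ax_a(1-x_a)-\frac MK .$$

Rearranging, and using $x_a(1-x_a)\le1/4$, we get

$$\mathbf E[F(S)]\ \ge\ F(O)-\Big(\frac18+\frac1{2K}\Big)\Delta(A).$$

For optimality we use the function of Feige, Mirrokni & Vondrák [7]. Fix $\sigma\in(0,1/4)$, and let $n\ge1/\sigma$ be even. Take the uniform matroid of rank $n/2$ and a uniformly random base $O$. Put $h(t)=\big((|t|-\sigma n)^+\big)^2$ and

$$F(X)=|X|\,(n-|X|)+h\big(|X\cap O|-|X\setminus O|\big).$$

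For any two elements, the mixed second difference of the first term is $-2$. That of the second term is at most $2$, because $h'$ is nondecreasing and $2$-Lipschitz. So $F$ is submodular. Moreover, $\Delta(A)=2n(n-1)$ and $F(O)=n^2/4+(1/2-\sigma)^2n^2$.

By Hoeffding's inequality, the second term of $F(X)$ vanishes for any fixed $X$, except with probability at most $2e^{-\sigma^2n/2}$. Fix an algorithm and its random bits. Consider the queries it makes, and the base it outputs, when run on the function $|X|(n-|X|)$. If it makes $o(e^{\sigma^2n/2})$ queries, then with probability $1-o(1)$ the function $F$ agrees with this function on all those sets. In that event the algorithm, run on $F$, returns a base of value $n^2/4$. Its error is then at least $(1/2-\sigma)^2n^2>(1/8-\sigma/2)\Delta(A)$. We have shown:

**Theorem 3.** *Given oracles for a submodular function $F$ and a matroid on $n$ elements, and given $\delta>0$, a deterministic algorithm with $\mathrm{poly}(n,1/\delta)$ running time finds a base whose value is within $(1/8+\delta)\Delta(A)$ of the maximum. For any fixed $\delta\in(0,1/8)$, achieving error $(1/8-\delta)\Delta(A)$ with constant probability requires exponentially many value queries.*

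The lower bound concerns the oracle model. It does not show that $8/7$ is optimal for two-tier allocation.

### 3.3 Two variations

**Premium bids that exhaust the budget.** Suppose $L_i=B_i$ for all $i$. A bidder who receives a premium keyword then needs no ordinary ones. So the rounding in Lemma 2 need only be applied to the other bidders. It yields expected revenue at least $c(T)+\gamma f(A\setminus T)$, where $\gamma=1-\epsilon/4$. We run the same search, and choose the $s$ that maximizes this quantity for $T=A\setminus S_s$.

Multiply (4) by $\gamma$ and add $\sum_a(1-x_a)c_a$. For $a\in O$, the coefficient of $c_a$ is $(1-x_a)\big(1-\gamma(1+x_a)/2\big)\ge0$, so we may again replace $c_a$ by $v_a$. Every account then contributes at least

$$v_a\Big(1-x_a+\frac{\gamma\,x_a(1+x_a)}2\Big)\ \ge\ v_a\Big(1-\frac{(2-\gamma)^2}{8\gamma}\Big).$$

The expected revenue is therefore at least

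$$\Big(1-\frac{(4+\epsilon)^2}{32(4-\epsilon)}-\delta\Big)\mathrm{OPT}.$$

For small $\delta$, this beats the gap of the configuration LP for all $\epsilon\le2/5$. For $\epsilon=1/2$ the ratio is below $1.221$.

**Keywords that belong to both tiers.** Suppose the tiers are assigned to individual bids. Each positive bid $b_{i,j}$ is either a premium bid, equal to $L_i$, or an ordinary bid, at most $\epsilon B_i$. Suppose also that on each keyword, every ordinary bid is at most $\eta\le1/2$ times every premium bid.

Replace each keyword by a premium copy and an ordinary copy, carrying the respective bids. This does not decrease OPT. Run our algorithm, and discard the ordinary copy whenever both copies are assigned.

A bidder $i$ with $t$ premium keywords causes a loss of at most $\eta tL_i$. Since $t\le\lceil B_i/L_i\rceil$, we have $tL_i\le2\min\{B_i,tL_i\}$, which is at most twice the payment of $i$. Thus Theorem 1 holds with an extra factor of $1-2\eta$. In particular, if all budgets equal $B$ and every bid is either $B$ or at most $\epsilon B$, we may take $\eta=\epsilon$, and the ratio again tends to $8/7$ as $\epsilon\to0$.
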